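# Rates of convergence for coordinatewise and blockwise minimizers of bridge regression splines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression splines of order $m$ with a bridge penalty of exponent $0<\rho<1$ on the knot coefficients. The design and the knots are dyadic and equispaced, the noise is Gaussian, and the regression function lies in a Sobolev ball of order $m$. The number of knots is of order $n^\kappa$, where $1/(2m+1)<\kappa<1$. We show that, for the best smoothing parameter, the worst fixed point of backfitting has risk of exact order $n^{\min(\kappa,\kappa_1)-1}$, where $\kappa_1=(2-\rho)/(4+(2m-3)\rho)$. This is polynomially larger than the minimax risk. In contrast, for a suitable smoothing parameter, every spline that cannot be improved by changing $m+1$ knot coefficients attains the minimax rate. The number $m+1$ is sharp: for an explicit nonempty range of $\kappa$, changing $m$ coefficients is insufficient, however the smoothing parameter is chosen.

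**Key words:** backfitting; bridge regression; local minima; lower bounds; nonparametric regression; penalized regression splines.

## 1 Introduction

Abramovich, Antoniadis and Pensky (2006), hereafter AAP, estimate a piecewise-smooth function by locating its jumps and fitting a bridge regression spline on each segment. For $\rho<1$ the bridge penalty of Frank and Friedman (1993) is nonconvex. AAP minimize their criterion one coefficient at a time, and their proof of the minimax rate uses only coordinatewise optimality. That proof assumes a well-conditioned design matrix and about $n^{1/(2m+1)}$ knots, a number for which least squares is already rate optimal. The main attraction of a sparse penalty, however, is that one may start with too many knots. AAP also remark that backfitting can get trapped, especially for small $\rho$. We determine how much this can cost and which modification prevents it.

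For $\rho=1$ the problem is convex and the minimax rate is attained (Mammen and van de Geer, 1997; Tibshirani, 2014). For the $l_0$-penalty, sharp risk bounds concern global minimizers (Shen, Han and Han, 2022). Statistical guarantees for local solutions of nonconvex problems rest on conditions of restricted eigenvalue type (Zhang and Zhang, 2012; Loh and Wainwright, 2015), which neighbouring truncated powers violate. Minimizers with respect to small sets of coordinates were studied in optimization by Beck and Eldar (2013) and Hazimeh and Mazumder (2020). The closest lower bound known to us is due to Zhang, Wainwright and Jordan (2017). They construct a design for which coordinate-separable penalties have a local optimum with a slow prediction rate.

Here the design is the ordinary spline design, and the bad solutions resist arbitrarily large changes of several coefficients. We find the exact rate for the worst coordinatewise minimizer and the exact block size at which bad solutions disappear on all grids. The positive result needs no eigenvalue condition and loses no logarithmic factor.

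Section 2 gives the model and the definitions. Section 3 bounds the risk of all block minimizers, and Section 4 presents the lower bounds and their consequences. Section 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 Formulations and background

### 2.1 The model

Since AAP fit the segments separately, we consider a single smooth segment:
$$Y_i=f(x_i)+\sigma Z_i,\qquad x_i=i/n,\quad i=0,\dots,n-1 .$$
The $Z_i$ are independent standard normal variables. The function $f$ belongs to the Sobolev ball $\mathcal H(m,R)=\{f:\int_0^1(f^{(m)})^2\le R\}$, where $m\ge1$ is an integer. We write $\langle a,b\rangle=n^{-1}\sum_i a(x_i)b(x_i)$ and measure errors in the associated norm $\|\cdot\|$. The minimax squared error is of order $n^{-2m/(2m+1)}$.

### 2.2 Bridge regression splines and block minimizers

Let $X_t(x)=(x-t)_+^{m-1}$, interpreted as $1_{\{x\ge t\}}$ for $m=1$. A *spline* is a function
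$$g=p+\sum_{\xi}\beta_\xi X_\xi ,\qquad \xi\in\{1/q,\dots,(q-1)/q\},$$
where $p$ is a polynomial. Unless stated otherwise, polynomials have degree less than $m$. A knot $\xi$ is *active* if $\beta_\xi\ne0$. Throughout, $n$ and $q$ are powers of two, $q\to\infty$ and $q/n\to0$.

For fixed $0<\rho<1$, criterion (6) of AAP, divided by $n$, is
$$Q(g)=\|Y-g\|^2+\lambda P(g),\qquad P(g)=\sum_\xi|\beta_\xi|^\rho .$$

Call $g$ a *$b$-block minimizer* if $Q(g+T)\ge Q(g)$ for every spline $T$ with at most $b$ active knots. These knots need not be adjacent, and the polynomial part of $T$ is arbitrary. Denote the set of $b$-block minimizers by $\mathcal M_b(\lambda)$. It contains the global minimizers. Every element of $\mathcal M_1(\lambda)$ is a coordinatewise minimizer of $Q$, that is, a fixed point of backfitting with exact updates.

The best guarantee that block optimality can provide is
$$\mathcal R_b=\inf_{\lambda>0}\ \sup_{f\in\mathcal H(m,R)}\mathbb E\sup_{g\in\mathcal M_b(\lambda)}\|g-f\|^2 .$$
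We shall use the notation
$$\gamma=\frac{2(1-\rho)}{2-\rho},\qquad \alpha=\left(m-\tfrac12\right)(1-\gamma),\qquad \mu=\lambda^{1/(2-\rho)},\qquad K(\lambda)=\min\left\{q,(\sqrt n\,\mu)^{-1/\alpha}\right\}.$$
The quantity $K(\lambda)$ plays the role of the effective number of knots.

## 3 Accuracy of block minimizers

**Proposition 3.1.** *Let $b\ge1$ and $s=\min(b-1,m-\frac12)$. For all large $n$, uniformly in $0<\lambda\le1$ and $f\in\mathcal H(m,R)$,*
$$\mathbb E\sup_{g\in\mathcal M_b(\lambda)}\|g-f\|^2\le C\left\{\mu^{\frac{2m}{2m-s\gamma}}+\frac{K(\lambda)}n+n^{-\frac{2m}{2m+1}}+q^{-2m}\right\}.$$

Only the first term depends on $b$, and it stops improving at $b=m+1$. This is the smallest number of truncated powers that can be combined into a function supported in a short interior interval.

**Remark 3.1.** The proof uses few search directions. For $b=1$ the bound holds for all coordinatewise minimizers.

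Now take $q\ge n^{1/(2m+1)}$ and $\lambda=n^{-1+\rho/(2m+1)}$, and fix a dyadic mesh $h\asymp n^{-1/(2m+1)}$ with $h\ge1/q$. The minimax rate then holds for every coordinatewise minimizer that cannot be improved by adding a multiple of a single B-spline of mesh $h$. Thus $O(n^{1/(2m+1)})$ additional line searches per sweep make every fixed point rate optimal.

## 4 Lower bounds and the critical block size

The lower bounds require only one regression function.

**Proposition 4.1.** *Let $1\le b\le m$ and $f(x)=Ax^m$, where $A\ne0$ is fixed. Let $H=H_n>0$ satisfy*
$$nH^{2m+1}/\log n\to\infty,\qquad q^{b-1}H^{m-1/2}\to0. \tag{1}$$
*There is $c>0$ such that the following holds with probability tending to one. For every $\lambda>0$ with*
$$K(\lambda)\ge nH^{2m}\qquad\text{or}\qquad \mu\ge H^{2m}q^{(b-1)\gamma}, \tag{2}$$
*the set $\mathcal M_b(\lambda)$ contains a spline $g$ with $\|g-f\|^2\ge cH^{2m}$.*

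Under the first alternative in (2), the global minimizer overfits. Under the second, the main step is to construct a spline that has too few knots and to which no block move can profitably add one.

For $b\le m$, put
$$\kappa_b=\frac1{2m+1-(2m+1-2b)\gamma}>\frac1{2m+1}.$$
In particular, $\kappa_1=(2-\rho)/(4+(2m-3)\rho)$.

**Corollary 4.1.** *Let $q\asymp n^\kappa$, where $1/(2m+1)<\kappa<1$.*

1. *$\mathcal R_1\asymp n^{\min(\kappa,\kappa_1)-1}$.*
2. *If $b\le m$ and $\kappa\le\kappa_b$, then $\mathcal R_b\asymp q/n$.*
3. *If $b\le m$ and $(b-1)\kappa<(2m-1)/(4m+2)$, then $\mathcal R_b\ge cn^{k-1}$, where*
$$k=\min\left\{\kappa,\frac{1/2-(b-1)\gamma\kappa}{1+\alpha}\right\}>\frac1{2m+1}.$$
4. *If $b\ge m+1$, then $\mathcal R_b\le Cn^{-2m/(2m+1)}$.*

*The lower bounds in 1–3 are realized at $f(x)=\sqrt R\,x^m/m!$, with probability tending to one and simultaneously for all $\lambda>0$.*

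The last sentence means that choosing $\lambda$ from the data does not remove the bad solutions. In the range of part 2, the penalty guarantees nothing better than unpenalized least squares.

On dense grids, part 1 gives the rate
$$n^{-\frac{2+2(m-1)\rho}{4+(2m-3)\rho}} .$$
The exponent increases from $1/2$ to $2m/(2m+1)$ as $\rho$ increases from $0$ to $1$. For the quadratic splines used by AAP ($m=3$) and $\rho=1/2$, the rate is $n^{-8/11}$ instead of $n^{-6/7}$.

**Remark 4.1.** Assumption M5 of AAP bounds the eigenvalues of $n^{-1}\mathbf X^T\mathbf X$ away from zero. It cannot hold for truncated powers as $q\to\infty$, because the $m$-th difference of adjacent columns has squared norm $O(q^{1-2m})$.

Their other assumptions, M6 and M7, allow $q\asymp n^{1/(2m+1)}$ and $\mu=n^{-1/2}$. Proposition 4.1 then gives coordinatewise minimizers with squared error at least $cn^{-1/2}$. Under M6, Proposition 3.1 shows that M5 can be dropped if M7 is strengthened to $\mu=O(n^{-2m/(2m+1)})$. By Proposition 4.1, this condition is necessary up to a logarithmic factor.

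## 5 Concluding remarks

Block optimality guarantees the minimax rate on all the grids of Corollary 4.1 if and only if the blocks contain at least $m+1$ knot coefficients. For backfitting, the loss is determined exactly.

Two questions remain open. First, our lower bounds concern the worst fixed point. They do not say that a run from a particular starting value, such as the least squares start of AAP, ends there. Second, for $2\le b\le m$ and $\kappa>\kappa_b$ our upper and lower bounds do not match, and outside the range of part 3 we have no lower bound beyond the minimax one. On very dense grids a block move can slide a knot to a neighbouring position, and our construction does not control such moves.

## 6 Appendix

Constants $c,C$ may change from line to line. Unless indicated otherwise, they depend only on $m,\rho,\sigma,R,A$. The sample size is assumed large. For a spline $g$, write
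$$z=\sigma Z,\qquad u=g-f,\qquad r=Y-g=z-u,\qquad G(t)=\langle r,X_t\rangle .$$

Dyadic intervals are closed on the left and open on the right. A subscript $J$ restricts the empirical inner product or norm to $J$, and $P_J$ is the part of $P$ coming from knots interior to $J$. The norm $\|\cdot\|_{BV}$ is the supremum norm plus the total variation. Summation by parts gives
$$|\langle a,\varphi\rangle_J|\le C\|\varphi\|_{BV(J)}\sup_{J'\subset J}|\langle a,1_{J'}\rangle|,$$
where the supremum is over intervals. We also use
$$at^2+\lambda t^\rho\ge\mu\,a^{\gamma/2}t\qquad(a>0,\ t\ge0), \tag{3}$$
which follows by comparing $t$ with the point at which the two terms on the left are equal.

Call $g$ *stationary* if $r$ is orthogonal to polynomials and
$$2\beta_\xi G(\xi)=\lambda\rho|\beta_\xi|^\rho\quad\text{for all knots }\xi. \tag{4}$$
Coordinatewise minimizers are stationary. For stationary $g$, the function $G$ vanishes outside $[0,1]$.

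### 6.1 Auxiliary lemmas

For dyadic $h\ge1/q$, let $B_k$ be the B-spline of order $m$ with knots $kh,\dots,(k+m)h$, normalized so that $\sum_kB_k=1$. Put $\omega=\max_k|\langle r,B_k\rangle|$.

**Lemma 6.1.** *If $g\in\mathcal M_b(\lambda)$, then $\omega\le C\mu h^{s\gamma+1-m}$, with $s$ as in Proposition 3.1. If $Q(g+tB_k)\ge Q(g)$ for all $t$ and $k$, the bound holds with $s=m-\frac12$.*

*Proof.* Suppose that $Q(g+tT)\ge Q(g)$ for all real $t$. Subadditivity of $|\cdot|^\rho$ gives
$$2t|\langle r,T\rangle|\le t^2\|T\|^2+\lambda P(T)t^\rho\qquad(t>0).$$
Balancing the two terms yields $|\langle r,T\rangle|\le\mu P(T)^{1/(2-\rho)}\|T\|^\gamma$.

Apply this to $T_{k,j}=\sum_{i=0}^j(-1)^i\binom ji X_{(k+i)h}$ with $j=\min(b-1,m)$. On $[0,1)$ this spline has at most $j+1$ active knots. Its norm is at most $Ch^j$ if $j<m$, and at most $Ch^{m-1/2}$ if $j=m$. Finally, $(m-1)!\,h^{m-1}B_k=T_{k,m}$ is a combination of at most $m+1$ of the $T_{k',j}$, with bounded coefficients. □

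The next lemma is a thresholding argument in the piecewise polynomial multiwavelet basis of Alpert (1993).

**Lemma 6.2.** *Fix $\theta>0$, $0<K_0\le q$, a dyadic interval $I$ of length $\ell\ge1/q$, and a deterministic function $\chi$ with $|\chi|\le1$. There is a random variable $U\ge0$ such that, for all splines $v$ and all $\lambda$ with $K(\lambda)\le K_0$,*
$$|\langle\chi z,v\rangle_I|\le\theta\{\|v\|_I^2+\lambda P_I(v)\}+U .$$
*Moreover, $\mathbb EU\le C_\theta(1+\ell K_0)/n$ and $\mathbb P\{U>C_\theta(\log n+\ell K_0)/n\}\le n^{-2}$.*

*Proof.* Consider the functions on $I$ that are polynomial between consecutive knots. This space is the orthogonal sum of the polynomials on $I$ and of $m$-dimensional spaces indexed by the dyadic intervals $J\subset I$ with $|J|\ge2/q$. The space for $J$ consists of the functions supported on $J$, polynomial on each half, and orthogonal to polynomials. Let $v_J$ and $z_J$ be the projections of $v$ and $\chi z$ on it.

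The distance of $v$ from the polynomials on $J$ is at most $|J|^{m-1/2}\sum_{\xi\in\operatorname{int}J}|\beta_\xi|$. Hence
$$\sum_{|J|=d}\|v_J\|^\rho\le d^{(m-1/2)\rho}P_I(v).$$
For dyadic $d<1/K_0$, multiply this by $c\lambda(K_0d)^{(m-1/2)\rho/2}d^{-(m-1/2)\rho}$ and sum over $d$. For small $c$ we obtain
$$\sum_{|J|<1/K_0}\lambda_J\|v_J\|^\rho\le\lambda P_I(v),$$
where $\lambda_J$ is the multiplier just used. Such intervals $J$ exist only if $K_0<q$. In that case $\mu\ge n^{-1/2}K_0^{-\alpha}$, so
$$\lambda_J^{1/(2-\rho)}\ge t_J:=c\,n^{-1/2}(K_0|J|)^{-\alpha/2}.$$

Set $t_J=\lambda_J=0$ for the other components, including the polynomial one. There are at most $C(1+\ell K_0)$ of them. By (3),
$$\|z_J\|\|v_J\|\le\theta\{\|v_J\|^2+\lambda_J\|v_J\|^\rho\}+\frac1{2\theta}\left(\|z_J\|-\frac{\theta t_J}2\right)_+^2 .$$
Let $U$ be the sum of the last terms over all components.

A component of length $d<1/K_0$ contributes at most $C_\theta n^{-1}\exp\{-c_\theta(K_0d)^{-\alpha}\}$ to $\mathbb EU$, and there are $\ell/d$ such components. Summation gives the bound on $\mathbb EU$. Since $\sqrt U$ is a $C_\theta n^{-1/2}$-Lipschitz function of $Z$, Gaussian concentration gives the tail bound. □

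The following local estimate is used for both the upper and the lower bounds. Its proof adapts the cutoff argument of Caccioppoli's inequality (see Giaquinta, 1983). That argument fails where $G$ is large. We show that there the knot coefficients change sign too rarely for $g$ to oscillate.

**Lemma 6.3.** *There is a constant $D$, a power of two, with the following property. Let $h\in[1/q,1/D]$ be dyadic and $0<K_0\le q$. Divide $[0,1)$ into cells $I$ of length $\ell=Dh$, and let $I^+$ be the concentric interval of length $3\ell$. There are random variables $U_I$, depending only on the noise, with*
$$\mathbb EU_I\le C(1+hK_0)/n,\qquad \mathbb P\{U_I>C(\log n+hK_0)/n\}\le Cn^{-2},$$
*such that, for every $\lambda$ with $K(\lambda)\le K_0$ and every stationary $g$,*
$$\|u\|^2\le C\sum_IW_I,\qquad \max_I\|u\|_I^2\le C\max_IW_I,$$
*where $W_I=\omega^2/h+U_I+h^{2m}\int_{I^+\cap[0,1]}(f^{(m)})^2$.*

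*Proof.* Until Step 4, no constant depends on $D$. Integrals of $f$ and $u$ are restricted to $[0,1]$.

*Step 1: notation and two identities.* Let $0\le\chi_I\le1$ be a translated and rescaled copy of a fixed smooth function. It is supported in the interior of $I^+$ and equals one on a neighbourhood of the closure of $I$. Write $I'\sim I$ for the cells $I'\subset I^+$. Define
$$M=\sup_{J\subset I^+}\{|\langle r,1_J\rangle|+|\langle z,1_J\rangle|\},\qquad F=\ell^{2m}\int_{I^+}(f^{(m)})^2,\qquad V_I=M^2/\ell+F,$$
$$S_I=\sum_{I'\sim I}|\langle z,\chi_{I'}u\rangle_I|,\qquad e_I=\|u\|_I^2+20S_I .$$

Let $p_I$ be the Taylor polynomial of $f$ at the left end of $I$, and put $v=g-p_I$. Then $\|f-p_I\|_{BV(I^+)}\le C(F/\ell)^{1/2}$. Equivalence of norms for polynomials on each knot interval gives
$$\|v\|_{L_2(I^+)}\le C\|v\|_{I^+},\qquad \|v\|_{BV(I^+)}\le Cq\ell^{1/2}\|v\|_{I^+}. \tag{5}$$

Suppose $\Phi$ is left-continuous, is supported in $[0,1]$, and $\nu=(-1)^m\Phi^{(m)}/(m-1)!$ is a finite measure. Then $\nu$ annihilates polynomials and $\Phi(t)=\int X_t\,d\nu$. Therefore
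$$\int g\,d\nu=\sum_\xi\beta_\xi\Phi(\xi),\qquad\int f\,d\nu=\frac1{(m-1)!}\int\Phi f^{(m)} . \tag{6}$$

In Steps 2 and 3 we prove that
$$e_I\le\frac1{10}\sum_{I'\sim I}e_{I'}+CV_I+CU'_I, \tag{7}$$
where $U_I'$ is the sum of the variables of Lemma 6.2 for the multipliers $\chi_{I'}$, $I'\sim I$.

*Step 2: $I$ is an end cell, or the active coefficients inside $I^+$ change sign at least $m$ times.* The oscillation of $G^{(m-1)}$ on $I^+$ is at most $CM$. For an end cell, $G$ vanishes on part of $I^+$. In the other case, (4) shows that $G$ has alternating signs at $m+1$ points, so each of $G,G',\dots,G^{(m-1)}$ takes both signs. In either case,
$$|G^{(j)}|\le CM\ell^{m-1-j}\quad\text{on }I^+,\qquad 0\le j<m .$$

Apply (6) to $\Phi=\chi_IG$. By Leibniz's rule, $\nu=n^{-1}\sum_i\chi_I(x_i)r_i\delta_{x_i}+\varphi\,dx$, where $\varphi$ is supported in $I^+$ and $|\varphi|\le CM/\ell$. Using (4) and $r=z-u$, we get
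$$\langle u,\chi_Iu\rangle+\frac{\lambda\rho}2\sum_\xi\chi_I(\xi)|\beta_\xi|^\rho=\langle z,\chi_Iu\rangle+\int\varphi u+\frac1{(m-1)!}\int\chi_IGf^{(m)} .$$
By (5), the last two terms total at most $CM\ell^{-1/2}(\|u\|_{I^+}+F^{1/2})$. Consequently,
$$E_I:=\|u\|_I^2+\frac{\lambda\rho}2P_I(g)\le\frac1{20}\sum_{I'\sim I}e_{I'}+CV_I .$$

Next write $u=v+(p_I-f)$ in $S_I$. Apply Lemma 6.2 to $v$ with a small fixed $\theta$, and summation by parts to $p_I-f$. This gives $20S_I\le E_I+CV_I+CU_I'$, and (7) follows.

*Step 3: $I$ is not an end cell, and there are at most $m-1$ sign changes.* We first show that
$$\sup_I|v|\le C\ell^{-1}\sup_\varphi\left|\int\varphi v\right|, \tag{8}$$
where $\varphi$ ranges over the functions supported in $I^+$ with $|\varphi|\le1$ and $|\varphi'|\le1/\ell$. By rescaling, it suffices to prove this for $\ell=1$.

Choose $\pi(t)=\pm\prod_{i=1}^k(t-y_i)$, with $k\le m-1$ distinct roots in $I^+$, so that $\beta_\xi\pi(\xi)\ge0$ for all knots inside $I^+$. Fix $x\in I$, and let $L$ be the polynomial of degree less than $k$ that interpolates $t\mapsto X_t(x)$ at the $y_i$. (If $k=0$, take $L=0$.) The divided differences of $t\mapsto X_t(x)$ of order at most $m-1$ are bounded on $I^+$. Hence $L$ has bounded coefficients, and
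$$|X_t(x)-L(t)|\le C|\pi(t)|\qquad(t\in I^+).$$

Apply (6) to $v$, first with $\Phi=\chi_I\pi$ and then with $\Phi(t)=\chi_I(t)\{X_t(x)-L(t)\}$. The corresponding measures are $\varphi_1dx$ and $\delta_x+\varphi_2dx$. Both $\varphi_j$ are supported in $I^+$ and are bounded together with their derivatives. Thus
$$\left|v(x)+\int\varphi_2v\right|\le C\sum_\xi\chi_I(\xi)\beta_\xi\pi(\xi)=C\int\varphi_1v ,$$
which proves (8).

By Rolle's theorem, $v$ has at most $2m-1$ intervals of monotonicity in $I$. So (8) also bounds $\|v\|_{BV(I)}$. For $\varphi$ as in (8), the Riemann sum estimate and (5) give
$$\left|\int\varphi v\right|\le|\langle\varphi,v\rangle|+Cn^{-1}\|v\|_{BV(I^+)}\le CM+C(\ell F)^{1/2}+C(q/n)\ell^{1/2}\|u\|_{I^+}.$$
Therefore $\ell\|u\|_{BV(I)}^2\le CV_I+C(q/n)^2\|u\|_{I^+}^2$. Now $\|u\|_I^2\le\ell\|u\|_{BV(I)}^2$ and $S_I\le CM\|u\|_{BV(I)}$. Since $q/n\to0$, (7) follows.

*Step 4: bounding $M$.* Take $D\ge m$. Let $I^{++}$ be the concentric interval of length $5\ell$, and put $\zeta_I=\sup_{J\subset I^{++}}|\langle z,1_J\rangle|$.

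For an interval $J\subset I^+$, let $\varphi$ be the sum of the $B_k$ whose supports meet $J$. There are at most $CD$ of them. The function $\varphi-1_J$ is supported in $I^{++}$, has bounded $BV$ norm, and has empirical norm at most $C\sqrt h$. From
$$\langle r,1_J\rangle=\langle r,\varphi\rangle-\langle z-u,\varphi-1_J\rangle$$
we obtain
$$M^2/\ell\le C(D^2\omega^2+\zeta_I^2)/\ell+(C/D)\|u\|_{I^{++}}^2 .$$

Put $U_I=U'_I+\zeta_I^2/\ell$. Its stated bounds follow from Lemma 6.2, Doob's inequality, and a Gaussian union bound over intervals. Fixing $D$ large, we turn (7) into
$$e_I\le0.11\sum_{I'\subset I^{++}}e_{I'}+CW_I .$$
The sum has at most five terms. Summing over $I$, or taking the maximum over $I$, completes the proof. □

### 6.2 Proof of Proposition 3.1

Apply Lemmas 6.1 and 6.3 with $K_0=K(\lambda)$. For any dyadic $h\in[1/q,1/D]$,
$$\mathbb E\sup_{g\in\mathcal M_b(\lambda)}\|g-f\|^2\le C\left\{\mu^2h^{2s\gamma-2m}+\frac1{nh}+\frac{K(\lambda)}n+h^{2m}\right\}.$$
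Choose $h\asymp\max\{\mu^{1/(2m-s\gamma)},\,n^{-1/(2m+1)},\,q^{-1}\}$.

Only stationarity and the bound on $\omega$ at this one mesh were used. This also proves Remark 3.1. □

### 6.3 Proof of Proposition 4.1

Here $s=b-1$, and (1) implies $H\to0$. On a dyadic interval $J$ of length $d\ge1/q$, the empirical distance of $Ax^m$ from the polynomials is at least $c_0d^{m+1/2}$. Hence every spline satisfies
$$\|u\|_J\ge d^{m-1/2}\Big(c_0d-\sum_{\xi\in\operatorname{int}J}|\beta_\xi|\Big). \tag{9}$$
In particular, $\|u\|^2\ge c_0^2q^{-2m}$. We distinguish three ranges of $\lambda$. None of the noise events below depends on $\lambda$.

**Small $\lambda$: $K(\lambda)\ge K_1:=nH^{2m}$.** Let $g$ be a global minimizer. Choose a dyadic mesh $h$ with $\delta K_1/2<1/h\le\delta K_1$, where $\delta$ is a small constant. Since $\mu\le n^{-1/2}K_1^{-\alpha}$, Lemma 6.1 gives $\omega\le C\delta^\alpha\sqrt{h/n}$.

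Take $\lfloor1/(mh)\rfloor$ B-splines with disjoint supports in $[0,1)$. Each has $\|B_k\|^2\asymp h$. By Bessel's inequality,
$$\|u\|^2\ge\frac12\sum_k\frac{\langle z,B_k\rangle^2}{\|B_k\|^2}-\frac{C\delta^{2\alpha}}{nh}.$$
The sum is $\sigma^2/n$ times a chi-squared variable whose number of degrees of freedom tends to infinity. For small $\delta$, the right-hand side therefore exceeds $cH^{2m}$ with probability tending to one.

For the remaining values of $\lambda$ we have
$$K(\lambda)\le K_0:=\min(q,nH^{2m}),\qquad \mu\ge H^{2m}q^{s\gamma}. \tag{10}$$
Choose a dyadic $h$ with $\varepsilon H/2<h\le\varepsilon H$. The constant $\varepsilon\in(0,1)$ will be fixed at the end. We may assume $h\ge1/q$, since otherwise (9) proves the claim.

We work on the event where the tail bounds of Lemma 6.2 (for $I=[0,1)$, $\chi=1$, $\theta=1/8$) and of Lemma 6.3 hold, and where
$$|\langle z,1_J\rangle|\le C\sqrt{h\log n/n}\quad\text{for all intervals of length at most }h.$$
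Its probability tends to one. By (1), $\sqrt{h\log n/n}=o(h^{m+1})$. Let $c_1\le1$ be a small constant, chosen in (a) below independently of $\varepsilon$.

**Large $\lambda$: $\mu h^{(m-1/2)\gamma}>c_1h^{2m}$.** This means $\lambda\ge ch^{2m+1-\rho}$. Again let $g$ be a global minimizer. Compare it with
$$g^*(x)=A\{x^m-h^m\mathrm{Ber}_m(x/h-\lfloor x/h\rfloor)\},$$
where $\mathrm{Ber}_m$ is the Bernoulli polynomial of degree $m$. This is a spline with coefficient $Amh$ at each multiple of $h$. Thus $\|g^*-f\|\le Ch^m$ and $P(g^*)\le Ch^{\rho-1}$.

The inequality $Q(g)\le Q(g^*)$ reads
$$\|u\|^2+\lambda P(g)\le\|g^*-f\|^2+\lambda P(g^*)+2\langle z,g-g^*\rangle .$$
Applying Lemma 6.2 to $g-g^*$, we obtain
$$P(g)\le Ch^{\rho-1}+CH^{2m}/\lambda\le C_\varepsilon h^{\rho-1}.$$

Suppose that $\|u\|^2<c_0^2d^{2m}/8$ for a dyadic $d\ge1/q$. By (9), at least half of the dyadic intervals of length $d$ then have $\sum|\beta_\xi|>c_0d/2$. So $P(g)\ge cd^{\rho-1}$, which is impossible when $d$ is a sufficiently small constant multiple of $h$. If this $d$ is below $1/q$, use $\|u\|^2\ge c_0^2q^{-2m}$ instead. In both cases $\|u\|^2\ge c_\varepsilon H^{2m}$.

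**Intermediate $\lambda$: $\mu h^{(m-1/2)\gamma}\le c_1h^{2m}$.** Call a knot *allowed* if it lies outside $[1/3,2/3]$ or is a multiple of $h$. Let $g$ minimize $Q$ over the splines whose active knots are all allowed. A minimizer exists by coercivity, and it is stationary. Applying (9) in the middle third gives $\|u\|^2\ge ch^{2m}$. It remains to show that $g\in\mathcal M_b(\lambda)$.

*(a) Active knots are plentiful.* The $B_k$ have allowed knots, so Lemma 6.1 gives $\omega\le Cc_1h^{m+1}$. Suppose that $g$ is a polynomial on some interval $[kh,(k+2m)h)\subset[0,1)$. Put $\varphi=\sum_{i=0}^m(-1)^i\binom miB_{k+i}$. Then $\langle g,\varphi\rangle=0$. Since $\langle1,B_k\rangle=h$, it follows that
$$|A|\,m!\,h^{m+1}=|\langle f,\varphi\rangle|\le2^m\omega+|\langle z,\varphi\rangle|\le(Cc_1+o(1))h^{m+1}.$$
Fix $c_1$ so small that this is impossible. Then every subinterval of $[0,1]$ of length $(2m+1)h$ contains an active knot.

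*(b) Local bounds.* Lemma 6.3, (1) and (10) give
$$\max_I\|u\|_I^2\le ChH^{2m},$$
with $C$ independent of $\varepsilon$.

Let $\eta\in[1/6,5/6]$ be any knot. By (a), there are active knots $\xi_1,\dots,\xi_m$ such that all mutual distances among $\eta,\xi_1,\dots,\xi_m$ lie between $h$ and $Ch$. The B-spline on these points can be normalized as
$$B=X_\eta+\sum_{i=1}^ma_iX_{\xi_i},\qquad |a_i|\le C .$$
It is supported on an interval of length $Ch$, and $\|B\|_{BV}\le Ch^{m-1}$. Hence $\|B\|^2\le Ch^{2m-1}$.

If $\eta$ is active, then $t\mapsto Q(g+tB)$ has a minimum at zero, where its second derivative must be nonnegative. This device for bounding nonzero coefficients from below goes back to Chen, Xu and Ye (2010). Together with (4), it yields
$$\lambda|\beta_\eta|^{\rho-2}\le Ch^{2m-1},\qquad |G(\eta)|\le C\mu h^{(m-1/2)\gamma}\le Ch^{2m}. \tag{11}$$
The same argument applies to all active knots in $[1/8,7/8]$.

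For any knot $\eta\in[1/6,5/6]$, active or not, we have $G(\eta)=\langle z-u,B\rangle-\sum_ia_iG(\xi_i)$. The preceding bounds give
$$|G(\eta)|\le Ch^mH^m\le C\varepsilon^mH^{2m}. \tag{12}$$

*(c) Separating a move from the boundary.* Define
$$\Delta_\xi(t)=\lambda(|\beta_\xi+t|^\rho-|\beta_\xi|^\rho)-2G(\xi)t .$$
For any spline $T$ with knot coefficients $t_\xi$,
$$Q(g+T)-Q(g)=\|T\|^2+\sum_\xi\Delta_\xi(t_\xi). \tag{13}$$
The inequality $\big||1+t|^\rho-1-\rho t\big|\le Ct^2$ holds for all real $t$. Hence (4) and (11) imply
$$|\Delta_\xi(t)|\le Ch^{2m-1}t^2\quad\text{for all }t\text{ and all active knots }\xi\in[1/6,5/6]\text{ of }g. \tag{14}$$

Now let $T$ have at most $b\le m$ active knots, which we call its *nodes*. There are intervals $J_-\subset[1/6,1/3]$ and $J_+\subset[2/3,5/6]$, each of length $1/(6m+6)$, that contain no node. On them $T$ equals polynomials $p_-$ and $p_+$. Put
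$$\Lambda^2=\|T\|_{J_-}^2+\|T\|_{J_+}^2 .$$
The coefficients of $p_\pm$ are at most $C\Lambda$ in absolute value.

Call a node *inner* if it lies between $J_-$ and $J_+$, and *outer* otherwise. All outer nodes are allowed. Since
$$p_+(x)-p_-(x)=\sum_{\rm inner}t_\xi(x-\xi)^{m-1},$$
we have $|\sum_{\rm inner}t_\xi\xi^j|\le C\Lambda$ for $j<m$. There are at most $s+1\le m$ inner nodes, and they are $1/q$-separated. Testing against their Lagrange polynomials gives
$$|t_\xi|\le Cq^s\Lambda\quad\text{at every inner node}. \tag{15}$$
This is where the assumption $b\le m$ is essential.

Fix a small $\delta>0$. By (a), we can choose $m$ active knots $\xi_i$ of $g$, separated by $c\delta$, in the leftmost part of $J_-$ of length $\delta$. Write $p_-(x)=\sum_ia_i(x-\xi_i)^{m-1}$; then $|a_i|\le C\delta^{1-m}\Lambda$. Choose knots $\xi'_i$ and coefficients $a_i'$ for $p_+$ in the same way, in the rightmost part of $J_+$. Define
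$$T'=T-\sum_{\rm inner}t_\xi X_\xi-\sum_ia_iX_{\xi_i}+\sum_ia_i'X_{\xi_i'} .$$

The spline $T'$ agrees with $T$ to the left of $J_-$ and to the right of $J_+$. It vanishes between the two parts of length $\delta$. On those parts it is bounded by $C\Lambda$, with $C$ independent of $\delta$. For a sufficiently small fixed $\delta$, therefore,
$$\|T'\|^2\le\|T\|^2-\Lambda^2/2 .$$
All active knots of $T'$ are allowed, so $Q(g+T')\ge Q(g)$. By (13) and (14),
$$\|T\|^2+\sum_{\rm outer}\Delta_\xi(t_\xi)\ge\Lambda^2/2-Ch^{2m-1}\Lambda^2 . \tag{16}$$

*(d) No move is profitable.* By (14) and (15), the inner nodes that are active for $g$ contribute at least $-Ch^{2m-1}q^{2s}\Lambda^2$ to (13). By (1), $h^{2m-1}q^{2s}\to0$. Let $\sum'$ denote summation over the other inner nodes. Using (16) and (12), and then (15), (3) and (10), we obtain
$$\begin{aligned}
Q(g+T)-Q(g)&\ge\Lambda^2/4+{\sum}'\{\lambda|t_\xi|^\rho-C\varepsilon^mH^{2m}|t_\xi|\}\\
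&\ge{\sum}'\{cq^{-2s}t_\xi^2+\lambda|t_\xi|^\rho-C\varepsilon^mH^{2m}|t_\xi|\}\\
&\ge(c-C\varepsilon^m)H^{2m}{\sum}'|t_\xi| .
\end{aligned}$$
The constants $c$ and $C$ do not depend on $\varepsilon$. Fixing $\varepsilon$ small makes the last expression nonnegative. Thus $g\in\mathcal M_b(\lambda)$. □

### 6.4 Proof of Corollary 4.1

For $b\le m$, put $s=b-1$ and
$$K_*=\min\{q,(\sqrt n\,q^{-s\gamma})^{1/(1+\alpha)}\}\asymp n^k,\qquad H^{2m}=K_*/n .$$
Since $\alpha=m-\frac12-(m-\frac12)\gamma$, the condition $k>1/(2m+1)$ is equivalent to the condition in part 3. Also, $k=\kappa$ exactly when $\kappa\le\kappa_b$, and $k=\min(\kappa,\kappa_1)$ when $b=1$.

Suppose $k>1/(2m+1)$. Then $nH^{2m+1}=K_*H$ grows polynomially, and
$$(q^sH^{m-1/2})^\gamma\le\sqrt n\,K_*^{-1-\alpha}H^{m-1/2-\alpha}=(K_*H)^{-1/2-\alpha}\to0 .$$
So (1) holds. If $K(\lambda)<K_*$, then
$$\mu>n^{-1/2}K_*^{-\alpha}\ge H^{2m}q^{s\gamma}.$$
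Hence every $\lambda$ satisfies (2), and Proposition 4.1 gives all the lower bounds.

The upper bounds follow from Proposition 3.1. A sufficiently small $\lambda$ gives the bound $Cq/n$. For $b=1$, the choice $\mu=n^{\kappa_1-1}$ gives $K(\lambda)\le n^{\kappa_1}$, and hence the bound $Cn^{\kappa_1-1}$. For $b\ge m+1$, take $\lambda=n^{-1+\rho/(2m+1)}$. Then $K(\lambda)\le n^{1/(2m+1)}$, and the first term in Proposition 3.1 equals $\lambda^{2m/(2m+1-\rho)}=n^{-2m/(2m+1)}$. □
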